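\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Hu}{\hat{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{The Optimal Convergence Rate of Derivative-Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evolution strategies and model-based methods estimate the Hessian from function values in order to converge faster. We determine how much speed can be gained in this way, or in any other. For smooth, strongly convex functions on $\RR^d$ with Lipschitz Hessian, and with the constants of the class fixed, the number of function values needed to locate the minimizer to accuracy $\eps$ is
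\[
\Theta\Big(\min\Big\{d\ln\frac1\eps,\ d^2\Big(1+\frac{\ln\ln(1/\eps)}{\ln d}\Big)\Big\}\Big),
\]
and the best order of convergence per evaluation is $1+(2+o(1))\ln d/d^2$. These rates are attained by a classical scheme that re-estimates the inverse Hessian periodically. Our contribution is the matching lower bound. It holds for all adaptive randomized algorithms with exact function values, and it persists for real-analytic objectives. It also determines the best possible rate of quasi-Newton methods, and shows that Brent's 1973 method for nonlinear systems has asymptotically optimal efficiency. The proof rests on the log-determinant regularized objective behind mirror natural evolution strategies.
\end{abstract}

\section{Introduction}

Evolution strategies (\texttt{ES}) minimize a function using only its values. The best known of them, \texttt{CMA-ES} \citep{hansen} and \texttt{NES} \citep{wierstra}, sample from a Gaussian distribution and adapt its covariance matrix to the curvature of the objective. Model-based derivative-free methods obtain curvature by interpolation \citep{conn}. \citet{yezhang} introduced the mirror natural evolution strategy (\texttt{MiNES}) and proved that, on a strongly convex quadratic, its covariance converges to the inverse Hessian. Once the covariance is accurate, the mean gains one digit every $O(d)$ evaluations, whatever the condition number. They contrasted this with model-based methods, which spend on the order of $d^2$ evaluations on each model.

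These results leave a basic question open: \emph{how fast can Hessian information make a derivative-free method converge?} Linear convergence is not the limit, since Newton's method with finite differences doubles the number of correct digits about every $d^2/2$ evaluations. \texttt{MiNES} suggests that this price might be avoidable, because it uses each evaluation for both the gradient and the Hessian. An algorithm could also learn only the part of the Hessian that matters for its next step, or fit models of high degree to all past values. We know of no earlier bound that rules out eventually doubling the digits every $O(d)$ evaluations.

This paper answers the question for the function class of \citet{yezhang}. There are two regimes. Until the order of $d^2$ evaluations have been spent, no algorithm converges faster than linearly. After that, every $(1+o(1))d^2/2$ evaluations multiply the number of correct digits by $d^{1+o(1)}$, and no algorithm does better.

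\paragraph{More Related Literature.}
Convergence of the covariance matrix was also proved by \citet{glasmachers} and \citet{ye}. The rates proved for the iterates of \texttt{ES} \citep{ye,gissler} and of random gradient-free methods \citep{nesterov} concern particular algorithms. Superlinear rates are known for quasi-Newton methods \citep{rodomanov,lin} and for Newton's method with a reused Hessian \citep{shamanskii,brent,doikov}, including derivative-free versions \citep{grapiglia}.

The best order of convergence per evaluation is a classical subject in one variable. \citet{bww} showed that root finding from function values cannot have order above two, even with unlimited memory; see also \citet{kung}. In several variables, \citet{brent} compared methods by this measure and constructed very efficient ones. The maximal-order theory of \citet{wozniakowski} treats iterations that use prescribed information at each step. It does not cover an algorithm that chooses every scalar query adaptively.

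In oracle complexity, \citet{arjevani} proved that $\Omega(\ln\ln(1/\eps))$ second-order calls are necessary. \citet{rabin} proved a quadratic lower bound for solving linear systems exactly by scalar products with the rows. \citet{braverman} showed that ill-conditioned quadratics need $\Omega(d)$ gradients. Recently, \citet{dorn} proved that $\Omega(d\min\{d,\sqrt{LR^2/\eps}\})$ exact function values are needed to reach objective gap $\eps$ on $L$-smooth convex functions with a minimizer within distance $R$. This bound stops growing at $d^2$. Any bound based on quadratics must do the same, because $(d+1)(d+2)/2$ values determine a quadratic. To answer our question one has to show that this cost is paid again and again, and to find out how often.

\paragraph{Contribution.}
Our results are the following.
\begin{enumerate}
\item We construct one random real-analytic function, almost perfectly conditioned, on which no algorithm has order per evaluation above $1+(2+o(1))\ln d/d^2$ (Theorem~\ref{thm:analytic}). The constant $2$ is sharp. To our knowledge this is the first bound of Brent--Winograd--Wolfe type that captures the dimension and applies to all algorithms.
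\item We determine the query complexity of smooth strongly convex minimization with Lipschitz Hessian, uniformly in the dimension and the accuracy (Theorem~\ref{thm:main}).
\item The lower bounds also allow first and second directional derivatives as queries. They therefore give the optimal rate for methods based on gradients and Hessian-vector products, and the asymptotically optimal efficiency for nonlinear systems (Corollaries~\ref{cor:grad} and~\ref{cor:brent}).
\end{enumerate}

\noindent\textbf{Organization.}
Section~\ref{sec:background} fixes the model. Section~\ref{sec:ROF} derives a volume inequality from the regularized objective and states the lower bounds. Section~\ref{sec:alg} recalls the algorithm that matches them, and Section~\ref{sec:conv} gives the optimal rates. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\section{Background and Preliminaries}
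\label{sec:background}

This section describes the function class, the algorithms, and a standard property of adaptive measurements.

\subsection{Notions}

\paragraph{Function Class.}
Fix $0<\sigma<L$ and $\gamma>0$. The class $\cF_d$ consists of the twice differentiable $f:\RR^d\to\RR$ with
\[
\sigma I\preceq\nabla^2f(x)\preceq LI,\qquad \norm{\nabla^2f(x)-\nabla^2f(x')}\le\gamma\norm{x-x'}\qquad\text{for all }x,x',
\]
whose minimizer satisfies $\norm{\mu_*}\le1$. After multiplying $f$ by a constant we may assume $\sigma+L=2$. We put $\beta=\min\{1/4,\,1-\sigma,\,\gamma\}$.

\paragraph{Norms and Constants.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the Frobenius and nuclear norms. Volumes in matrix spaces refer to the Frobenius inner product, and $\omega_d$ is the volume of the unit ball of $\RR^d$. Unless they are called absolute, the constants $c,C$ and those in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $\sigma$ and $\gamma$. They never depend on $d$ or $\eps$.

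\subsection{Derivative-Free Algorithms}

An algorithm chooses each query point $x_{t+1}\in\RR^d$, and its estimate $\Hu_t$ of $\mu_*$, as Borel functions of a random seed and the first $t$ answers. These functions are defined for every sequence of answers. Answers are exact, and computation and memory are unlimited.

In the upper bounds a query returns $f(x)$. In the lower bounds the algorithm may ask for any one of the numbers
\begin{equation}\label{eq:queries}
f(x),\qquad \dotprod{\nabla f(x),z},\qquad z^\top\nabla^2f(x)z',
\end{equation}
with directions $z,z'$ of its choice.

The \emph{query complexity} $T_d(\eps)$ is the least $t$ such that some algorithm using function values has $\PP(\norm{\Hu_t-\mu_*}\le\eps)\ge2/3$ for every $f\in\cF_d$. The \emph{optimal efficiency} $\theta_d$ is the supremum of the $\theta$ for which some such algorithm satisfies, almost surely for every $f\in\cF_d$,
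\[
\norm{\Hu_t-\mu_*}\le\exp(-e^{\theta t})\qquad\text{for all large }t.
\]
Thus $e^{\theta_d}$ is the best R-order of convergence per evaluation.

\paragraph{Adaptive Measurements.}
Each query is linear in $f$. If $f$ is an affine function of a parameter $\xi$, the queries are linear measurements of $\xi$. We orthonormalize them as they are made, and replace a redundant measurement by a new one. This only gives the algorithm more information. The following fact is standard in information-based complexity \citep{tww}.

\begin{lemma}\label{lem:adapt}
Let $y_t=\dotprod{a_t,\xi}$ for $t\le m$, where the $a_t$ are orthonormal and $a_t$ is a Borel function of $y_1,\dots,y_{t-1}$. Let $P_y$ be the orthogonal projection onto their span.
\begin{enumerate}
\item[(a)] If $\xi$ ranges over a Euclidean space, let $\cL_y$ be the affine subspace of the $\xi$ that produce the answers $y$. Then $\int\phi=\int_{\RR^m}\big(\int_{\cL_y}\phi\big)\,dy$ for every Borel $\phi\ge0$.
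\item[(b)] If $\xi$ is a sequence of independent $N(0,\Lambda^2)$ variables and $a_t\in\ell^2$, then $y\sim N(0,\Lambda^2I_m)$. Given $y$, the sequence $\xi$ is distributed as $\sum_ty_ta_t+\Lambda(I-P_y)\xi'$ with $\xi'$ standard Gaussian.
\end{enumerate}
\end{lemma}
\begin{proof}
Use induction on $m$. Once $y_1,\dots,y_{m-1}$ are fixed, $a_m$ is a fixed unit vector orthogonal to the earlier ones. Splitting off the coordinate along $a_m$ gives (a) by Fubini's theorem. It gives (b) because orthogonal Gaussian components are independent.
\end{proof}

\section{Regularized Objective Function and Lower Bounds}
\label{sec:ROF}

On a quadratic with Hessian $A$, the covariance part of the objective of \citet{yezhang} is proportional to $\dotprod{A,\Sigma}-\ln\det\Sigma$. We apply the same function to the unknown Hessian itself:
\begin{equation}\label{eq:Q}
Q_A(H)=\dotprod{A,H}-\tau\ln\det H .
\end{equation}
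We will minimize it over the Hessians that are consistent with what an algorithm has seen.

Let $n$ divide $d$. Let $\cH$ be the space of symmetric block-diagonal $d\times d$ matrices with blocks of size $n$, and let $N=d(n+1)/2$ be its dimension. The main case is $n=d$. Fix $s\in(0,1/2]$ and set $\tau=s^3$. For $H\succ0$ in $\cH$, the second derivative of $Q_A$ is the operator $M_H(E)=\tau H^{-1}EH^{-1}$ on $\cH$. For $\kappa>0$ define the weight
\begin{equation}\label{eq:w}
w_\kappa(H)=
\begin{cases}
\det(I+M_H) & \text{if } H\succ0 \text{ and } \tr H+\tau\tr H^{-1}\le\kappa d,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
An integrand containing $w_\kappa$ is understood to be zero wherever $w_\kappa$ is.

\begin{lemma}\label{lem:barrier}
The weight has the following properties.
\begin{enumerate}
\item[(a)] $\int_{\cH}w_\kappa\le\vol\{X\in\cH:\norm{X}_*\le\kappa d\}$.
\item[(b)] Let $H_0\in\cH$ satisfy $\norm{H_0-I}\le1/2$. Let $k\ge1$ be an integer, and let $U\subseteq\cH$ be a subspace of dimension at least $(k-1)n+k$. With $V_U=\vol\{G\in U:\norm{G}\le1/2\}$,
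\[
\int_{H_0+U}\frac{w_5(H)}{\det(H+sI)}\,dH\ \ge\ e^{-6d}\,s^{-k}\,V_U .
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:barrier}. Part (b) is a quantitative form of the rank bound of \citet{barvinok} and \citet{pataki} for semidefinite programs, applied along the central path.

\paragraph{Intuition Behind Lemma~\ref{lem:barrier}.}
By the Kac--Rice formula \citep{azais}, the Hessian of a random function at a critical point is biased by the factor $|\det H|$. It avoids singular matrices. Suppose now that an algorithm has located a critical point while a subspace $U$ of Hessian directions is still unobserved. By Lemma~\ref{lem:adapt}, the unobserved part keeps its original distribution, with no such bias. These two descriptions conflict near the singular matrices.

Lemma~\ref{lem:barrier} measures the conflict. With the bias, the weight has bounded mass. Without it, the mass along $U$ is of order $s^{-k}$, for \emph{every} $U$ that the algorithm may have left unobserved. Our hard functions are well conditioned, so in the proofs we first enlarge the unobserved part until it reaches the singular matrices.

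\subsection{Quadratic Case}

The argument is simplest for $f(x)=\frac12x^\top Hx-b^\top x$.

\begin{theorem}\label{thm:quad}
Let $0<r\le1/2$. Draw $H$ uniformly from $\{H\in\cH:\norm{H-I}\le r\}$, and draw $b$ independently and uniformly from the ball of radius $1/2$. Let the integers $m\ge0$ and $k\ge1$ satisfy $(k-1)n+k\le N-m$. Then for every algorithm and every $0<\eps\le1/4$,
\[
\PP\big(\norm{\Hu_m-\mu_*}\le\eps\big)\le C_0^N\,r^{-m}\,\eps^k ,
\]
where $C_0\ge1$ is an absolute constant.
\end{theorem}

Take $n=d$ and $m=(1-\delta)N$, so that $k$ is about $\delta d/2$. The algorithm starts with $\ln(1/r)$ correct digits of the Hessian. The theorem says that it obtains at most $O(d/\delta)$ times as many digits of the minimizer.

\subsection{General Strongly Convex Function with Smooth Hessian}

For a non-quadratic function, the Hessian at $\mu_*$ is known only about as accurately as $\mu_*$ was known when the Hessian was measured. The preceding estimate should therefore apply repeatedly. We prove this for the random function
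\begin{equation}\label{eq:field}
f(x)=\frac12\norm{x}^2+\eta\sum_{p\in\mathbb{N}^d}\xi_p\prod_{i=1}^d\Big(\frac{\tanh x_i}{2}\Big)^{p_i},
\end{equation}
where $\mathbb N=\{0,1,\dots\}$, the $\xi_p$ are independent standard Gaussian variables, and $\eta>0$ is specified in Appendix~\ref{app:analytic}. This function is almost surely real-analytic.

\begin{theorem}\label{thm:analytic}
Let $d\ge2$ and let $f$ be given by Eqn.~\eqref{eq:field}. For every algorithm, with probability at least $0.98$, we have $f\in\cF_d$ and
\[
\norm{\Hu_t-\mu_*}\ \ge\ \exp\big(-d^{C}e^{\theta_d^+t}\big)\qquad\text{for all }t\ge0 .
\]
Here $\theta_d^+>0$ depends only on $d$, and $\theta_d^+=(2\ln d+4\ln\ln d+O(1))/d^2$.
\end{theorem}

\begin{remark}
The distribution~\eqref{eq:field} does not depend on the algorithm or on the target accuracy. The Hessian of $f$ can be made as close to the identity as we like without changing $\theta_d^+$.
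\end{remark}

\section{Periodic Estimation of the Inverse Hessian}
\label{sec:alg}

We now recall an algorithm that attains the lower bounds. It is not new. We include it, with its short analysis, to make the comparison of constants explicit.

\subsection{Algorithm Description}

\paragraph{Estimating the Gradient and the Hessian.}
With coordinate vectors $e_i$ and a radius $\alpha>0$, set
\[
\tilde g_i=\frac{f(\mu+\alpha e_i)-f(\mu-\alpha e_i)}{2\alpha},\qquad
\tilde H_{ij}=\frac{f(\mu+\alpha e_i+\alpha e_j)-f(\mu+\alpha e_i)-f(\mu+\alpha e_j)+f(\mu)}{\alpha^2}.
\]
The vector $\tilde g$ costs $2d$ evaluations, and the matrix $\tilde H$ costs $(d+1)(d+2)/2$. Taylor's theorem gives $\norm{\tilde g-\nabla f(\mu)}\le\sqrt d\,\gamma\alpha^2/6$ and $\norm{\tilde H-\nabla^2f(\mu)}\le2d\gamma\alpha$. We write $\tilde g(\mu;\varsigma)$ and $\tilde H(\mu;\varsigma)$ when $\alpha$ is chosen to make the corresponding bound equal to $\varsigma$.

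\paragraph{Algorithmic Summary.}
Algorithm~\ref{alg} keeps an upper bound $\rho$ on $\norm{\mu-\mu_*}$. After a warm-up, each epoch estimates the inverse Hessian $\Sigma$ once and takes $q$ preconditioned steps. The estimate $\Hu_t$ is the current $\mu$.

\begin{algorithm}[h]
\caption{Periodic estimation of the inverse Hessian}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Initialize:} $\mu=0$, $\rho=1$, $q=\lceil d/\ln d\rceil$
\WHILE{$6\gamma\rho/\sigma>1/2$}
\STATE $\mu\leftarrow\mu-\tilde g(\mu;\sigma\rho/2)$, \quad $\rho\leftarrow(1-\sigma/2)\rho$ \label{step:warm}
\ENDWHILE
\FOR{epoch $=1,2,\dots$}
\STATE $\delta\leftarrow6\gamma\rho/\sigma$, \quad $\Sigma\leftarrow\tilde H(\mu;\gamma\rho)^{-1}$
\STATE Repeat $q$ times: \quad $\mu\leftarrow\mu-\Sigma\,\tilde g(\mu;\sigma\delta\rho/12)$, \quad $\rho\leftarrow\delta\rho$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Relation to Existing Work}

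Algorithm~\ref{alg} is the method of \citet{shamanskii} with finite differences. Choosing the number of steps per Hessian to maximize efficiency is discussed by \citet{brent}. Like \texttt{MiNES}, the algorithm preconditions antithetic differences with an estimate of the inverse Hessian. \texttt{MiNES} averages curvature information over the whole run, whereas Algorithm~\ref{alg} discards it and measures it again closer to the minimizer.

\section{Convergence Analysis}
\label{sec:conv}

We first give the rate of Algorithm~\ref{alg} and then combine it with the lower bounds.

\subsection{Convergence of Algorithm~\ref{alg}}

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and $f\in\cF_d$. The warm-up of Algorithm~\ref{alg} uses $O(d)$ evaluations, and each epoch uses $D=(d+1)(d+2)/2+2dq$. From the end of epoch $j$ onward,
\[
\norm{\mu-\mu_*}\le\frac{\sigma}{6\gamma}\,2^{-(q+1)^j}.
\]
Its efficiency is therefore at least $\theta_d^-:=\ln(q+1)/D=(2\ln d-2\ln\ln d+O(1))/d^2$. Repeating line~\ref{step:warm} alone reaches any accuracy $\eps\le1/2$ with $O(d\ln(1/\eps))$ evaluations.
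\end{theorem}

\subsection{Optimal Rates}

The following is our main result.

\begin{theorem}\label{thm:main}
For every $d\ge2$ we have $\theta_d^-\le\theta_d\le\theta_d^+$. In particular, as $d\to\infty$,
\[
\theta_d=\frac{2\ln d+O(\ln\ln d)}{d^2}.
\]
There is $\eps_0>0$, depending only on $\sigma$ and $\gamma$, such that for all $d\ge2$ and $\eps\le\eps_0$,
\begin{align}
T_d(\eps)&=\Theta\Big(\min\Big\{d\ln\frac1\eps,\ d^2\Big(1+\frac{\ln\ln(1/\eps)}{\ln d}\Big)\Big\}\Big),\label{eq:all}\\
T_d(\eps)&=\Big(1+O\Big(\frac{\ln\ln 3d}{\ln d}\Big)\Big)\frac{d^2}{2\ln d}\,\ln\ln\frac1\eps+O(d^2).\label{eq:sharp}
\end{align}
All of these statements remain true if $\cF_d$ is restricted to real-analytic functions.
\end{theorem}

\begin{remark}
A cost of order $d$ evaluations per digit, as in \citet{nesterov} and \citet{yezhang}, is optimal exactly when $\ln(1/\eps)=O(d)$. In that range, learning the Hessian can improve only the dependence on the constants of the class, such as the condition number. At higher accuracy, the leading term of Eqn.~\eqref{eq:sharp} is free of the condition number. Neither sharing evaluations between the gradient and the Hessian nor using models of higher degree can improve it.
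\end{remark}

\begin{corollary}\label{cor:grad}
Suppose that one call returns the value, the gradient and one Hessian-vector product. For $d\ge2$ and $\eps\le\eps_0$, the optimal number of calls on $\cF_d$ is
\[
\Theta\Big(\min\Big\{\ln\frac1\eps,\ d\Big(1+\frac{\ln\ln(1/\eps)}{\ln d}\Big)\Big\}\Big),
\]
and the best order per call is $1+\Theta(\ln d/d)$. Gradients alone attain both.
\end{corollary}
\begin{proof}
A call consists of $2d+1$ queries of the form~\eqref{eq:queries}, and the lower bounds in Theorem~\ref{thm:main} are proved for such queries. For the upper bounds, run Algorithm~\ref{alg}, or line~\ref{step:warm} alone, with exact gradients. Form $\tilde H$ from $d+1$ gradients by forward differences.
\end{proof}

For a system $F(x)=0$ in $\RR^d$, the method of \citet{brent} has order $q+1$ per $d(d+2q+1)/2$ evaluations of components of $F$. With $q=\lceil d/\ln d\rceil$, its efficiency is $(2-o(1))\ln d/d^2$ per component evaluation.

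\begin{corollary}\label{cor:brent}
No algorithm that evaluates components of $F$ has efficiency above $\theta_d^+$ on all real-analytic systems with Jacobian near the identity and a root near the starting point. Brent's method is thus optimal up to a factor $1+o(1)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:analytic} with $F=\nabla f$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We determined how fast a derivative-free method can converge on smooth strongly convex functions with Lipschitz Hessian. Convergence is at best linear until the order of $d^2$ evaluations have been spent. Afterwards it is asymptotically optimal to measure the whole Hessian again after about $d/\ln d$ preconditioned steps. The lower bounds come from a volume inequality for the log-determinant regularized objective.

We have not determined $\theta_d$ exactly for a fixed $d\ge2$, nor the coefficient of its $\ln\ln d$ term. We have also not tracked the dependence of Eqn.~\eqref{eq:all} on the condition number. The upper bounds use exact arithmetic, and the lower bounds hold even when it is available.

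\appendix

\section{Proof of Lemma~\ref{lem:barrier}}
\label{app:barrier}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
(a) The map $X(H)=H-\tau H^{-1}$ is the gradient of the strictly convex function $\frac12\norm{H}_F^2-\tau\ln\det H$, so it is injective on the positive definite cone. Its derivative is $I+M_H$, and $\norm{X(H)}_*\le\tr H+\tau\tr H^{-1}$. The claim follows by changing variables.

(b) Let $u=\dim U$, and let $P_U$ be the orthogonal projection onto $U$. Define
\[
\mathcal T=\{H\in H_0+U:w_5(H)>0\},\qquad \Phi(H)=P_U(\tau H^{-1}-I).
\]
First we show that $\Phi(\mathcal T)$ contains every $G\in U$ with $\norm{G}\le1/2$. Put $A=I+G\succeq I/2$. The function $Q_A$ tends to $+\infty$ at the boundary of the positive definite cone and at infinity. It therefore has a minimizer $H\succ0$ on $H_0+U$. With $Z=\tau H^{-1}$, optimality means $P_U(A-Z)=0$, that is, $\Phi(H)=G$. It also gives $\dotprod{A-Z,H-H_0}=0$, and so
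\[
\tfrac12(\tr H+\tr Z)\le\dotprod{A,H}+\dotprod{Z,H_0}=\dotprod{A,H_0}+\tau d\le\big(\tfrac94+\tfrac18\big)d .
\]
Hence $H\in\mathcal T$. The area formula now yields
\begin{equation}\label{eq:area}
V_U\le\int_{\mathcal T}|\det D\Phi(H)|\,dH .
\end{equation}

Next we bound the Jacobian at $H\in\mathcal T$. Let $h_1,\dots,h_d$ be the eigenvalues of $H$. The eigenvalues of $M_H$ are $\tau/(h_ih_j)$, for $i\le j$ in a common block. The derivative $D\Phi$ is minus the compression of $M_H$ to $U$. By Cauchy interlacing, $|\det D\Phi|$ is at most the product $\Pi$ of the $u$ largest eigenvalues of $M_H$. We also have $h_i+s\le e^{h_i}$ and $\sum_ih_i\le5d$. There are two cases.

Suppose that at least $k$ of the $h_i$ are at most $s$. Then $\det(H+sI)\le(2s)^ke^{5d}\le s^ke^{6d}$, and trivially $\Pi\le\det(I+M_H)$.

Suppose instead that at most $k-1$ of the $h_i$ are at most $s$. These belong to at most $(k-1)n$ pairs $(i,j)$. Every other pair has $\tau/(h_ih_j)\le s$. Since $u\ge(k-1)n+k$, at least $k$ factors of $\Pi$ are at most $s$. Thus $\Pi\le s^k\det(I+M_H)$, while $\det(H+sI)\le e^{5d}$.

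In both cases $|\det D\Phi(H)|\le e^{6d}s^k\,w_5(H)/\det(H+sI)$. Substituting this into Eqn.~\eqref{eq:area} proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:quad}}

We first estimate a ratio of volumes. Let $B$ and $B^\circ$ be the unit balls of the spectral and nuclear norms in $\cH$. They are polar to each other, so the Blaschke--Santal\'o inequality \citep{agm} gives
\[
\vol(B)\vol(B^\circ)\le\omega_N^2\le(2\pi e/N)^N .
\]
Consider a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and uniform on $[-1,1]$. With probability at least $1/2$ its spectral norm is at most $C_1\sqrt n$, for an absolute constant $C_1$ \citep[Section~4.4]{vershynin}. Applying this to each block gives $\vol(B)\ge(C_1\sqrt n)^{-N}$. Since $N\ge dn/2$, there is an absolute constant $C_2$ with
\begin{equation}\label{eq:ratio}
\vol(B^\circ)/\vol(B)\le(C_2/d)^N .
\end{equation}

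\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Fix the random seed, and set $s=2\eps$ and $\Hu=\Hu_m$. The queries are linear in $(H,b)\in\cH\times\RR^d$. After $\Hu$ has been chosen, we also measure the $d$ coordinates of the residual $z=H\Hu-b$. Lemma~\ref{lem:adapt}(a) then applies with $m+d$ measurements. Each leaf $\cL_y$ has dimension $u=N-m$, and $\Hu$ and $z$ are constant on it.

Let $\pi$ be the density of $(H,b)$ multiplied by the indicator of $\norm{\Hu-\mu_*}\le\eps$. Its only nonzero value is $\pi_0=2^d/(r^N\vol(B)\,\omega_d)$. We compare it with
\[
\phi(H,b)=\frac{w_5(H)}{\det(H+sI)}\ \one\big\{\norm{(H+sI)^{-1}b}\le3\big\}.
\]

Take a leaf that contains a point $(H_0,b_0)$ with $\pi>0$. There $\norm{\mu_*}\le1$, so $\norm{\Hu}\le2$ and $\norm{z}\le s$. The leaf is the graph $\{(H,H\Hu-z):H\in H_0+U\}$ over a subspace $U$ of dimension $u$. Its volume element is a constant multiple $c_y$ of that of $U$.

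Every point of the leaf with $\pi>0$ satisfies $\norm{H-H_0}\le2r$. Hence
\[
\int_{\cL_y}\pi\le c_y\,\pi_0\,(4r)^u\,V_U .
\]
At every point of the leaf with $H\succ0$ we have $\norm{(H+sI)^{-1}(H\Hu-z)}\le2+1$. Lemma~\ref{lem:barrier}(b) therefore gives
\[
\int_{\cL_y}\phi\ge c_y\,e^{-6d}s^{-k}\,V_U .
\]
So $\int_{\cL_y}\pi\le\pi_0(4r)^ue^{6d}s^k\int_{\cL_y}\phi$. This inequality is trivial on the remaining leaves.

Integrating first in $b$ and using Lemma~\ref{lem:barrier}(a), we get $\int\phi\le3^d\omega_d(5d)^N\vol(B^\circ)$. By Lemma~\ref{lem:adapt}(a),
\[
\PP\big(\norm{\Hu-\mu_*}\le\eps\big)=\int\pi\le(6e^6)^d\,4^u\,r^{-m}\,(2\eps)^k\,(5d)^N\,\frac{\vol(B^\circ)}{\vol(B)} .
\]
Eqn.~\eqref{eq:ratio} and the inequalities $d,u,k\le N$ finish the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:analytic}}
\label{app:analytic}

Throughout this appendix $n=d$ and $N=d(d+1)/2$, and the random seed is fixed. The letter $K$ denotes quantities in $[1,\exp(d^C)]$ that depend only on $d,\sigma,\gamma$. It may change from line to line.

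\subsection{The Random Objective}

Write $\psi_i(x)=\frac12\tanh x_i$ and $\psi^p=\prod_i\psi_i^{p_i}$. Let $\norm{h}_{C^3}=\max_{0\le j\le3}\sup_x\norm{\nabla^jh(x)}_F$. Each partial derivative of $\psi^p$ of order at most three is $O((1+|p|)^32^{-|p|})$, where $|p|=\sum_ip_i$. Hence $\sum_p\norm{\psi^p}_{C^3}\le K$. We choose $\eta$ so that
\[
\eta\sum_p\norm{\psi^p}_{C^3}=\beta/100 ,
\]
and then $\eta\ge1/K$.

For a sequence $c$ put $h_c=\eta\sum_pc_p\psi^p$, so that $f=\frac12\norm{x}^2+h_\xi$. The series $\sum_p\xi_pz^p$ almost surely converges on the open unit polydisc, so $f$ is real-analytic. Up to a known term, every query has the form $\dotprod{a,\xi}$ for a geometrically decaying sequence $a$.

Let $\xi'$ be standard Gaussian, and let $P$ be an orthogonal projection of finite rank. Each coordinate of $(I-P)\xi'$ has variance at most one. The triangle inequality gives
\begin{equation}\label{eq:C3}
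\norm{h_c}_{C^3}\le\norm{c}_{\ell^2},\qquad \EE\norm{h_{(I-P)\xi'}}_{C^3}\le\beta/100 .
\end{equation}
So the event $\cG=\{\norm{h_\xi}_{C^3}\le\beta\}$ has probability at least $0.99$. On $\cG$ we have $\norm{\nabla^2f-I}\le\beta$, the Hessian is $\beta$-Lipschitz, and $\norm{\mu_*}=\norm{\nabla h_\xi(\mu_*)}\le\beta$. In particular $f\in\cF_d$.

Condition on the first $t_0$ queries, made at points $x_1,\dots,x_{t_0}$. By Lemma~\ref{lem:adapt}(b), $f$ is still Gaussian, with the covariance it would have if these queries had been fixed in advance. Let $\Gamma(x)$ be the conditional covariance of $(\nabla f(x),\nabla^2f(x))\in\RR^d\times\cH$. Its trace is at most $2\eta^2\sum_p\norm{\psi^p}_{C^3}^2\le1$, so $\Gamma(x)\preceq I$.

The next lemma limits what has been learned at a point away from the queries. The device of multiplying by a factor with prescribed zeros goes back to the univariate lower bounds \citep{bww,kung}.

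\begin{lemma}\label{lem:det}
For $\norm{x}\le2$,
\[
\det\Gamma(x)\ge\frac1K\prod_{t\le t_0}\Big(\frac{\min\{1,\norm{x-x_t}\}}{K}\Big)^{24}.
\]
\end{lemma}
\begin{proof}
Let $\Gamma_0(x)$ be the covariance before any query. On $[-3,3]$ the derivative of $\tanh$ is bounded below. Hence any gradient and Hessian at $x$ of joint norm one are attained by a polynomial of degree two in $\psi$, which we can write as $h_c$ with $\norm{c}_{\ell^2}\le K$. It follows that $\Gamma_0(x)\succeq I/K$ and $\det\Gamma_0(x)\ge1/K$.

Additional conditioning can only decrease $\Gamma(x)$. We may therefore precede each derivative query by the lower-order ones that occur in Leibniz's rule for it, in increasing order. For $z^\top\nabla^2f(x_t)z'$ these are $f(x_t)$, $\dotprod{\nabla f(x_t),z}$ and $\dotprod{\nabla f(x_t),z'}$. Delete every functional that is a linear combination of earlier ones. This leaves functionals $\ell_1,\ell_2,\dots$, at most four for each query. If $\ell_j$ is located at $x_t$, and $\ell_i(h)=0$ for all $i<j$, then
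\begin{equation}\label{eq:leibniz}
\ell_j(gh)=g(x_t)\,\ell_j(h)\qquad\text{for smooth }g .
\end{equation}

Let $J=(\nabla f(x),\nabla^2f(x))$ and $Y_j=\ell_j(f)$. Factoring the determinant of the joint covariance in two ways gives
\[
\det\Gamma(x)\ge\det\Gamma_0(x)\prod_j\frac{\mathrm{Var}(Y_j\mid J,Y_1,\dots,Y_{j-1})}{\mathrm{Var}(Y_j\mid Y_1,\dots,Y_{j-1})}.
\]
Each conditional variance is the maximum of $\ell_j(h_c)^2$ over those $c$ with $\norm{c}_{\ell^2}\le1$ on which the conditioning functionals vanish.

Let $h$ attain this maximum for the $j$-th denominator, and let $\ell_j$ be located at $x_t$. Choose a coordinate $i$ in which $x$ and $x_t$ differ most, and put $g=(\psi_i-\psi_i(x))^3$. Multiplication by $\psi_i$ shifts the coefficients, and $|\psi_i(x)|\le1/2$. Thus $gh=h_{c'}$ with $\norm{c'}_{\ell^2}\le(3/2)^3$. The gradient and Hessian of $gh$ vanish at $x$. By Eqn.~\eqref{eq:leibniz}, all of $\ell_1,\dots,\ell_{j-1}$ vanish on $gh$ as well. So $gh$ is admissible for the numerator after scaling, and the $j$-th ratio is at least
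\[
(2/3)^6g(x_t)^2\ge\big(\min\{1,\norm{x-x_t}\}/K\big)^6 .\qedhere
\]
\end{proof}

\subsection{Progress in One Phase}

We will divide the queries into phases of length $m$, where
\begin{equation}\label{eq:param}
k=1+\Big\lfloor\frac{d}{8\ln d}\Big\rfloor,\qquad v=(k-1)d+k,\qquad m=N-2v,\qquad \lambda=\frac{512N^2}{kv}.
\end{equation}
If $k=1$, then $m=N-2\ge1$. Otherwise $d\ge27$ and $2v\le N/(2\ln d)+2$. In all cases
\[
m\ge N/3,\qquad m=N\big(1-O(1/\ln d)\big),\qquad \lambda\ge512,\qquad \lambda=\Theta(d\ln^2d).
\]

\begin{lemma}\label{lem:phase}
Condition on the first $t_0$ queries. Let $\Delta,\eps\in(0,1]$, and let $\Omega\subseteq\{\norm{x}\le2\}$ be a Borel set on which $\det\Gamma\ge\Delta^2$. Let $\Hu$ be a point chosen after at most $m$ further queries. Let $\mathcal E$ be the event that $\cG$ holds, that $\norm{\nabla f(\Hu)}\le\eps$, and that $\Omega$ contains the ball of radius $\sqrt\eps$ about $\Hu$. Then
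\[
\PP(\mathcal E)\le K\,\Delta^{-2N/v}\,\eps^{k/4}.
\]
\end{lemma}
\begin{proof}
Set $r=\Delta^{1/v}$ and $s=(90d^2N\eps/r)^{1/4}$. Since $k/4\le N$, it suffices to prove
\begin{equation}\label{eq:goal}
\PP(\mathcal E)\le K\,r^{-N}s^k .
\end{equation}
This is trivial for $s>1/2$, so assume $s\le1/2$. With the weight~\eqref{eq:w} for this $s$, define
\[
W(h)=\int_\Omega\one\{\norm{\nabla h(x)}\le3\eps\}\ w_{10}(\nabla^2h(x))\,dx .
\]
After $\Hu$ has been chosen, we also measure $\nabla f(\Hu)$. We may assume that there are exactly $m+d$ new orthonormal measurements, with answers $y$. Let $P$ project onto the span of all measurement vectors, old and new. We enlarge the unobserved part of $f$ by setting
\[
\tilde f=f+r^{-1}h_{(I-P)\xi'},
\]
where $\xi'$ is an independent standard Gaussian sequence. Then $\nabla\tilde f(\Hu)=\nabla f(\Hu)$. We will bound $\EE W(\tilde f)$ from above and from below.

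\emph{Step 1: the upper bound.}
Write $f=\bar f+\zeta$, where $\bar f$ is the mean of $f$ given the first $t_0$ queries. Let $\Lambda=(1+r^{-2})^{1/2}$, and consider running the same measurements on $\bar f+\Lambda\zeta$. By Lemma~\ref{lem:adapt}(b), the law of this function given the answers $y$ equals the law of $\tilde f$ given $y$. The answers have law $N(0,\Lambda^2I_{m+d})$ in this run and $N(0,I_{m+d})$ in the original one. The second density is at most $\Lambda^{m+d}$ times the first. Therefore
\[
\EE W(\tilde f)\le\Lambda^{m+d}\,\EE W(\bar f+\Lambda\zeta).
\]
At each $x\in\Omega$, the gradient and Hessian of $\bar f+\Lambda\zeta$ have a joint density bounded by $\Lambda^{-N-d}/\Delta$. Fubini's theorem and Lemma~\ref{lem:barrier}(a) now give
\begin{equation}\label{eq:Wup}
\EE W(\tilde f)\le K\eps^d\,\Lambda^{m-N}/\Delta\le K\eps^d .
\end{equation}
The last step uses $\Lambda^{m-N}\le r^{2v}\le\Delta$.

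\emph{Step 2: many Hessian directions remain uncertain.}
From now on, fix an $f$ for which $\mathcal E$ holds. This fixes $\Hu$ and $P$. We have $\Gamma(\Hu)\preceq I$ and $\det\Gamma(\Hu)\ge r^{2v}$, so at most $v$ eigenvalues of $\Gamma(\Hu)$ are below $r^2$. The new measurements subtract from $\Gamma(\Hu)$ a positive semidefinite matrix of rank at most $m+d$. At least $N+d-v-(m+d)=v$ eigenvalues of the difference are thus at least $r^2$. The gradient block of the difference is zero, so they belong to the Hessian block.

Take a singular value decomposition of the map $c\mapsto r^{-1}\nabla^2h_c(\Hu)$ on the range of $I-P$. It has at most $N$ terms $c_i\mapsto\nu_iE_i$, with orthonormal $c_i\in\ell^2$ and orthonormal $E_i\in\cH$. We have $0<\nu_i\le1/r$, and at least $v$ of the $\nu_i$ are at least one. With the independent standard Gaussian variables $g_i=\dotprod{c_i,\xi'}$,
\[
\tilde f=f+r^{-1}\Big(\sum_ig_ih_{c_i}+\zeta'\Big),\qquad H:=\nabla^2\tilde f(\Hu)=\nabla^2f(\Hu)+\sum_i\nu_ig_iE_i .
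\]
Here $\zeta'$ is independent of the $g_i$ and satisfies the second bound in Eqn.~\eqref{eq:C3}.

With probability at least $1/K$, we have $\norm{\zeta'}_{C^3}\le1$, and $|g_i|\le1/(4N)$ whenever $\nu_i<1$. Fix such values. Let
\[
U=\mathrm{span}\{E_i:\nu_i\ge1\},\qquad H_0=\nabla^2f(\Hu)+\sum_{\nu_i<1}\nu_ig_iE_i .
\]
Then $\dim U\ge v$ and $\norm{H_0-I}\le\beta+1/4\le1/2$, and $H$ is Gaussian on $H_0+U$.

If $w_5(H)>0$, then $\norm{H-H_0}_F\le7d$, and so $\sum_{\nu_i\ge1}g_i^2\le49d^2$. This has two consequences. The density of $H$ at that point is at least $r^N/K$. By Eqn.~\eqref{eq:C3}, $\nabla^2\tilde f$ is Lipschitz with constant $\beta+(7dN+1)/r\le9dN/r$.

\emph{Step 3: the lower bound.}
Suppose that $w_5(H)>0$, which implies $H\succeq s^3I/(5d)$. Consider the ellipsoid of points
\[
x=\Hu+\eps(H+sI)^{-1}z,\qquad\norm{z}\le1 .
\]
Its volume is $\omega_d\eps^d/\det(H+sI)$. It lies in $\Omega$, because $\norm{x-\Hu}\le\eps/s\le\sqrt\eps$. By the choice of $s$, on this ellipsoid
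\[
\norm{\nabla^2\tilde f(x)-H}\le\frac{9dN}{r}\cdot\frac\eps s=\frac{s^3}{10d}.
\]
It follows that
\[
\tfrac12H\preceq\nabla^2\tilde f(x)\preceq\tfrac32H,\qquad
\norm{\nabla\tilde f(x)}\le\eps+\norm{H(x-\Hu)}+\frac{s^3}{10d}\cdot\frac\eps s\le3\eps .
\]
The first pair of inequalities gives $w_{10}(\nabla^2\tilde f(x))\ge(4/9)^Nw_5(H)$, since $\det(I+M_H)=\prod_{i\le j}(1+\tau/(h_ih_j))$ in terms of the eigenvalues of $H$. Hence
\[
W(\tilde f)\ge\frac{\eps^d}{K}\cdot\frac{w_5(H)}{\det(H+sI)} .
\]
We integrate this over $H\in H_0+U$, using the density bound from Step 2 and Lemma~\ref{lem:barrier}(b). The set defining $V_U$ contains a Frobenius ball of radius $1/2$, so $V_U\ge1/K$. We obtain
\[
\EE[W(\tilde f)\mid f]\ge K^{-1}r^N\eps^ds^{-k}\qquad\text{on }\mathcal E .
\]
Together with Eqn.~\eqref{eq:Wup}, this proves Eqn.~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:analytic}}

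\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Let $a=d^C$, with $C$ large compared with the constants in Lemmas~\ref{lem:det} and~\ref{lem:phase}. Put $\rho_j=\exp(-a\lambda^j)$ for $j\ge0$. For $j\ge1$, the \emph{points of phase $j$} are the $2m$ points $x_{t+1}$ and $\Hu_t$ with $(j-1)m\le t<jm$. Let $\mathcal B_j$ be the event that $\cG$ holds and that $j$ is the first index for which a point of phase $j$ lies within $\rho_j$ of $\mu_*$.

Condition on the first $(j-1)m$ queries, and define
\[
\Omega=\big\{x:\ \norm{x}\le2,\ \text{ and }\norm{x-x_t}\ge\rho_i/2\text{ for every query point $x_t$ of every phase }i<j\big\}.
\]
Since $a\ge\ln(2K)$, Lemma~\ref{lem:det} shows that on $\Omega$
\[
\ln\frac1{\det\Gamma}\le\ln K+24m\sum_{i=1}^{j-1}\big(a\lambda^i+\ln(2K)\big)\le48Na\sum_{i=0}^{j-1}\lambda^i\le64Na\lambda^{j-1}.
\]
We may thus take $\Delta=\exp(-32Na\lambda^{j-1})$. Set $\eps=2\rho_j$.

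On $\mathcal B_j$, some point $\Hu$ of phase $j$ lies within $\rho_j$ of $\mu_*$, and so $\norm{\nabla f(\Hu)}\le\eps$. Every point within $\sqrt\eps$ of $\Hu$ is within $\rho_j+\sqrt{2\rho_j}\le\rho_{j-1}/2$ of $\mu_*$. Such a point belongs to $\Omega$, because the query points of phase $i<j$ are farther than $\rho_i$ from $\mu_*$. Apply Lemma~\ref{lem:phase} to each of the $2m$ points of phase $j$. By the choice of $\lambda$,
\[
\PP(\mathcal B_j)\le K\exp\Big(\frac{64N^2}{v}\,a\lambda^{j-1}-\frac k4\,a\lambda^j\Big)=K\exp\Big(-\frac k8\,a\lambda^j\Big).
\]
For $C$ large, these probabilities sum to at most $0.01$.

So with probability at least $0.98$, the event $\cG$ holds and no $\mathcal B_j$ occurs. The estimate $\Hu_t$ belongs to phase $\lfloor t/m\rfloor+1$, and therefore
\[
\norm{\Hu_t-\mu_*}\ge\exp\big(-a\lambda\cdot\lambda^{t/m}\big)\qquad\text{for all }t\ge0 .
\]
This is the claim with $\theta_d^+=(\ln\lambda)/m$. Indeed $a\lambda\le d^{C'}$, and the estimates after Eqn.~\eqref{eq:param} give $\theta_d^+=(2\ln d+4\ln\ln d+O(1))/d^2$.
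\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show by induction that $\norm{\mu-\mu_*}\le\rho$ at all times. Write $\nabla f(\mu)=\bar H(\mu-\mu_*)$, where $\bar H$ is the average Hessian on the segment from $\mu_*$ to $\mu$.

Since $\sigma+L=2$, we have $\norm{I-\bar H}\le1-\sigma$. After line~\ref{step:warm} the error is at most $(1-\sigma)\rho+\sigma\rho/2$. This proves the claims about the warm-up and about repeating line~\ref{step:warm}.

Suppose that an epoch starts with $\rho=\rho_0$ and $\delta=6\gamma\rho_0/\sigma\le1/2$. Then $\norm{\tilde H-\nabla^2f(\mu_*)}\le2\gamma\rho_0\le\sigma/2$, and so $\norm{\Sigma}\le2/\sigma$. During the epoch $\norm{\bar H-\nabla^2f(\mu_*)}\le\gamma\rho_0/2$. The gradient error is at most $\sigma\delta\rho/12=\gamma\rho_0\rho/2$. Hence
\[
\norm{\mu-\Sigma\tilde g-\mu_*}\le\norm{\Sigma}\Big(\norm{\tilde H-\bar H}\,\rho+\frac{\gamma\rho_0\rho}2\Big)\le\frac2\sigma\cdot3\gamma\rho_0\rho=\delta\rho .
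\]
An epoch thus replaces $\delta$ by $\delta^{q+1}$, which gives the stated rate. Finally, $D=\frac{d^2}2(1+O(1/\ln d))$ and $\ln(q+1)=\ln d-\ln\ln d+O(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds on $\theta_d$ follow directly from Theorems~\ref{thm:analytic} and~\ref{thm:upper}.

Put $\ell=\ln(1/\eps)$. Consider an algorithm that succeeds with probability at least $2/3$ on every member of $\cF_d$. For the random function~\eqref{eq:field}, it has positive probability of succeeding while the conclusion of Theorem~\ref{thm:analytic} holds. Combining this with Theorem~\ref{thm:upper}, we get
\begin{equation}\label{eq:two}
\frac{\ln\ell-C\ln d}{\theta_d^+}\ \le\ T_d(\eps)\ \le\ \frac{\ln\ell}{\theta_d^-}+O(d^2).
\end{equation}
Both $\theta_d^+$ and $\theta_d^-$ are $\Theta(\ln d/d^2)$ for all $d\ge2$. Their expansions then give Eqn.~\eqref{eq:sharp}. The upper bound in Eqn.~\eqref{eq:all} follows from Eqn.~\eqref{eq:two} and the last claim of Theorem~\ref{thm:upper}.

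Next we prove
\begin{equation}\label{eq:linear}
T_d(\eps)\ge c\,d\min\{\ell,d\}.
\end{equation}
Let $n=\min\{d,\lfloor\ell/(8\ln(C_0/\beta))\rfloor\}$, which is at least one if $\eps_0$ is small. Let $d'=n\lfloor d/n\rfloor\ge d/2$. Use the quadratics of Theorem~\ref{thm:quad} with $r=\beta$ in the first $d'$ coordinates, and add $x_i^2/2$ for each remaining coordinate. These functions lie in $\cF_d$.

Here $N=d'(n+1)/2\le d'n$. Take $k=\lceil d'/4\rceil$ and any $m\le N/2$. Then $(k-1)(n+1)<N/2\le N-m$, so $(k-1)n+k\le N-m$. By Theorem~\ref{thm:quad}, the probability of success with $m$ queries is at most
\[
(C_0/\beta)^{d'n}\,\eps^{d'/4}\le\eps^{d'/8}\le1/2 ,
\]
provided $\eps_0\le2^{-8}$. Hence $T_d(\eps)>N/2\ge dn/8$, which is Eqn.~\eqref{eq:linear}.

With $C$ as in Eqn.~\eqref{eq:two}, the lower bound in Eqn.~\eqref{eq:all} follows from Eqn.~\eqref{eq:linear} when $\ln\ell\le2C\ln d$, and from Eqn.~\eqref{eq:two} otherwise. All the hard functions we used are real-analytic, which proves the last assertion.
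\end{proof}

\end{document}
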